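# The Price of Decomposition for Optimal Classification Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow-based mixed-integer optimization (MIO) model of Aghaei, Gómez, and Vayanos for learning classification trees decomposes by datapoint once a set of complicating variables is fixed. We determine how much branching *any* model with this property needs, over all choices of variables, convex relaxations, cuts, and disjunctions that respect the decomposition. Consider trees of fixed depth $d$, a random dataset of sufficiently large polynomial size with $F$ binary features, and $F^\tau$ complicating variables. For integer $\tau<d$, the smallest branch-and-cut tree has
$$F^{\,2^{d-\tau}-1+o(1)}$$
leaves, and the exponent is linear between integers. Thus each factor of $F$ in model size spares the enumeration of exactly one level of the classification tree. When the complicating variables are chosen independently of the data, cuts that couple up to $F^\tau$ datapoints do not change the exponent. The flow-based model is optimal for its size, yet it needs $F^{2^{d-1}-1+o(1)}$ leaves, whereas dynamic programming needs only $O(F^d)$ steps. A lower bound that is doubly exponential in $d$ holds for every labeling of random feature vectors, even for certifying a small constant training error. Finally, adding fewer than $2^{d+1}$ integer variables that break the decomposition reduces the number of leaves to at most $(2F)^d+1$ without strengthening the relaxation.

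## 1. Introduction

### 1.1. Motivation & Related Work

An optimal classification tree is a decision tree of prescribed depth that makes as few training errors as possible. With $F$ binary features there are about $F^{2^d-1}$ trees of depth $d$, and an exact method must account for all of them. This paper asks how much of that enumeration a good MIO formulation can avoid.

**MIO Formulations.** Following Bertsimas and Dunn (2017) and Verwer and Zhang (2019), Aghaei et al. (2021) proposed `FlowOCT`, in which each correctly classified datapoint sends a unit of flow through the tree. They proved that its linear optimization (LO) relaxation is stronger than those of its predecessors. They also derived a Benders' decomposition, `BendersOCT`, with one subproblem per datapoint and facet-defining cuts. Alston et al. (2022) gave further formulations that are at least as strong. Large gaps nevertheless remain. Aghaei et al. report an average optimality gap of 93% after one hour at depth five on a dataset with 38 features.

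**Dynamic Programming.** Specialized methods use the fact that the two subtrees of a node can be optimized separately, see Aglin et al. (2020) and Demirović et al. (2022). This takes $O((2F)^d)$ passes over the data. Tu and Fan (2026) give an exact LO formulation with $O(F^d)$ variables for fixed $d$, in the spirit of Martin et al. (1990).

**Lower Bounds.** Exponential lower bounds for branch-and-bound with general disjunctions were proved by Dadush and Tiwari (2020) and Dey et al. (2023). Basu et al. (2022) study sparse disjunctions, and Cheng and Basu (2026) study product instances. Closest to our work, Dey and Shah (2022) show that a lot-sizing formulation needs exponentially many nodes although dynamic programming solves the problem quickly. These bounds concern specified formulations. Feldman et al. (2017, 2018) bound the dimension of all convex relaxations that are sums of one term per example. Their relaxations are fixed before the data are drawn, and there is no branching.

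### 1.2. Discussion

Aghaei et al. frame the design of formulations as a compromise: larger models can have stronger relaxations and need fewer nodes. They advocate decomposition as the way to keep such models tractable. This leaves three questions. Is there a much better decomposable model of the same size? How many nodes does a larger model save? Can additional cuts close the gap to dynamic programming?

Comparing root relaxations does not answer these questions, since a weak relaxation may become exact after little branching. The number of nodes has to be bounded directly, and the bound has to cover formulations not yet proposed.

### 1.3. Proposed Approach & Contributions

We replace each leaf of a branch-and-cut tree by the strongest relaxation that respects the decomposition, and we bound how many classification trees such a leaf can contain.

*(a)* We find the exact exponent of the trade-off between complicating variables and leaves on random data, also in the presence of cuts that couple polynomially many datapoints (Theorem 1). In particular, `FlowOCT` is optimal for its size (Corollary 1).

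*(b)* For random features and *every* labeling, we show that certifying an error rate $r$ with $F^\tau$ complicating variables takes at least $F^{(r-o(1))2^{d-\tau}}$ leaves (Theorem 2). At logarithmic depth this is exponential in $F$, while dynamic programming is quasi-polynomial.

*(c)* We show that the decomposition itself causes these bounds. Branching on the total flow through each node removes the doubly exponential dependence on $d$ (Proposition 3).

To our knowledge, these are the first lower bounds on branch-and-cut for classification trees that apply to all decomposable formulations.

Section 2 defines the model, Section 3 gives the trade-off, and Section 4 contains generalizations. The longer proofs are in the electronic companion.

## 2. Decomposable Formulations

### 2.1. Decision Trees and the Flow-Based Formulation

A dataset consists of $m$ datapoints $(x^i,y^i)\in\{\pm1\}^F\times\{\pm1\}$, indexed by $i\in\mathcal I$. It is *random* if all its entries are independent and uniform.

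A tree of depth $d$ has branching nodes $\mathcal B=\{1,\dots,2^d-1\}$ and leaves $\mathcal L=\{2^d,\dots,2^{d+1}-1\}$. Node $n$ has left child $2n$ and right child $2n+1$. *Level* $j\in\{1,\dots,d\}$ consists of the nodes $2^{j-1},\dots,2^j-1$. A *path* is the set of $d$ branching nodes from the root to a node of level $d$.

A tree $T$ assigns a feature $f_n(T)$ to each $n\in\mathcal B$ and a label to each leaf. A point $x$ moves left at $n$ if $x_{f_n(T)}=-1$, and right otherwise. We write $T(x)$ for the label it reaches, and set
$$g^i(T)=\frac{1+y^iT(x^i)}2,\qquad \mathrm{OPT}=\max_T\sum_{i\in\mathcal I}g^i(T).$$

With $z^i_n$ denoting the flow of datapoint $i$ into node $n$, `FlowOCT` is the following problem in binary variables:
$$
\begin{aligned}
\text{maximize}\quad&\sum_{i\in\mathcal I}z^i_1\\
\text{subject to}\quad&\sum_f b_{nf}=1,\qquad z^i_n=z^i_{2n}+z^i_{2n+1}&&\forall n\in\mathcal B,\ i\in\mathcal I\\
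&z^i_{2n}\le\sum_{f:\,x^i_f=-1}b_{nf},\qquad z^i_{2n+1}\le\sum_{f:\,x^i_f=1}b_{nf}&&\forall n\in\mathcal B,\ i\in\mathcal I\\
&w^n_{-1}+w^n_{1}=1,\qquad z^i_n\le w^n_{y^i}&&\forall n\in\mathcal L,\ i\in\mathcal I.
\end{aligned}\tag{1}
$$

### 2.2. Branch-and-Cut and Its Certificates

**Definition 1 (Decomposable Formulation).** Let $D\ge0$ and $k\ge1$. A *$(D,k)$-decomposable formulation* has complicating variables $\theta\in\mathbb R^D$, variables $g\in\mathbb R^{\mathcal I}$, and any number of blocks. Block $\alpha$ has its own variables $z^\alpha$, possibly none, and a set $\mathcal J_\alpha$ of at most $k$ datapoints. These sets may overlap.

Apart from integrality, each constraint requires $(\theta,g_{\mathcal J_\alpha},z^\alpha)$ to lie in a convex set, for some $\alpha$. The objective is to maximize $\sum_i g^i$. Every tree $T$ has a feasible point, its *encoding*, with $g=g(T)$.

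A branch-and-cut run is *decomposable* if its cuts and branching constraints have the same form, possibly in new blocks, and lose no encoding. That is, an encoding feasible at a node satisfies the cuts added there and is feasible at some child. The run *proves the bound* $U$ if the relaxation at every leaf is infeasible or has value at most $U$.

**Example 1.** Setting $g^i=z^i_1$ makes (1) decomposable with $\theta=(b,w)$, $D=(2^d-1)F+2^{d+1}$, and $k=1$. A decomposable run may branch on any variable, use general disjunctions in $(b,w)$, and add all Benders' cuts. For larger $k$, it may also add any inequality in $(b,w,g)$ that is valid at the current node and involves at most $k$ of the $g^i$.

The next definition removes all reference to a particular formulation.

**Definition 2 (Certificate).** For a nonempty set $\mathcal S$ of trees and a map $\phi:\mathcal S\to\mathbb R^D$, let $\mathrm{val}_k(\mathcal S,\phi)$ be the maximum of $\sum_i g^i$ subject to
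$$(\theta,g_{\mathcal J})\in\operatorname{conv}\{(\phi(T),g_{\mathcal J}(T)):T\in\mathcal S\}\qquad\forall\mathcal J\subseteq\mathcal I,\ |\mathcal J|\le k.\tag{2}$$
A *$(D,k)$-certificate of the bound $U$*, of *size* $L$, is a list of pairs $(\mathcal S_j,\phi_j)$, $j=1,\dots,L$, such that the $\mathcal S_j$ cover all trees and $\mathrm{val}_k(\mathcal S_j,\phi_j)\le U$ for all $j$. The sets and maps may depend arbitrarily on the data. The certificate is *oblivious* if all $\phi_j$ are restrictions of one map fixed before the data are drawn.

For $k=1$, (2) gives the dual decomposition bound of Carøe and Schultz (1999). For $D=0$, it is the sparse closure of Dey et al. (2015).

**Proposition 1.** *A decomposable run on a $(D,k)$-decomposable formulation that proves the bound $U$ with $L$ leaves yields a $(D,k)$-certificate of $U$ of size at most $L$.*

*Proof.* For each leaf, let $\mathcal S$ be the set of trees whose encodings are feasible there, and let $\phi(T)$ be the $\theta$-part of the encoding. These sets cover all trees, and we discard the empty ones.

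Suppose $(\theta,g)$ satisfies (2). For each block $\alpha$, write $(\theta,g_{\mathcal J_\alpha})$ as a convex combination over $\mathcal S$, and define $z^\alpha$ by the same combination of encodings. By convexity, the resulting point is feasible for the relaxation at the leaf. Hence $\sum_i g^i\le U$. ∎

**Remark 1.** The model places no limit on the number of constraints, the size of the blocks, or the time spent choosing cuts and disjunctions. It does exclude constraints on more than $k$ datapoints, constraints linking the variables of different blocks, and dominance reductions. A fixing based on the incumbent value counts as a branching with one pruned child.

## 3. The Trade-off Between Size and Branching

In this section $d\ge2$ is fixed and $F\to\infty$.

### 3.1. The Exact Exponent

For $\tau\in[0,d]$, define
$$E_d(\tau)=2^{d-\lfloor\tau\rfloor}\Big(1-\frac{\tau-\lfloor\tau\rfloor}{2}\Big)-1.$$
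This function equals $2^{d-\tau}-1$ at the integers and is linear between them.

**Theorem 1.** *Fix $\tau\in[0,d)$.*

*(a) Every dataset has an oblivious certificate of the bound $\mathrm{OPT}$ of size $O(F^{E_d(\tau)})$ with $D\le2^dF^\tau$ and $k=1$. It also has one with $D=0$ and $k\le2^dF^\tau+1$.*

*(b) Let the dataset be random, with $k^2F^{2\tau+1}\le m\le F^{O(1)}$, and fix $\varepsilon>0$. With probability $1-o(1)$, every $(D,k)$-certificate of a bound $U\le\mathrm{OPT}+\sqrt m$ has size at least $F^{E_d(\tau)-\varepsilon}$, in each of the following cases:*

- *(i) $(D+1)k=O(F^\tau)$;*
- *(ii) $D+k=O(F^\tau)$ and the certificate is oblivious.*

Case (i) with $k=1$ settles Benders' decomposition by datapoint, even if the complicating variables are redesigned at every leaf with full knowledge of the data. Case (ii) shows that for a fixed encoding of trees, the exponent is governed by the single quantity $D+k$.

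*Proof of (a).* Let $t=\lfloor\tau\rfloor$ and $a=\tau-t$. Split the features into at most $2F^{1-a}$ groups of size at most $2F^a$. A *box* is the set of trees obtained by fixing the leaf labels, the features on levels $1,\dots,d-t-1$, and the group of each feature on level $d-t$. The number of boxes is
$$O\big(F^{\,2^{d-t-1}-1+(1-a)2^{d-t-1}}\big)=O(F^{E_d(\tau)}).$$

For each path, record the position of its level-$(d-t)$ feature within its group, together with its last $t$ features. Let $\phi$ consist of the indicators of all possible records of all paths. Then $D\le2^{d-1}\cdot2F^a\cdot F^t=2^dF^\tau$.

Within a box, the record of a path determines whether datapoint $i$ follows that path and is classified correctly. So $g^i$ is a linear function of $\phi$ on the box. Constraints (2) with $k=1$ impose these linear equations and force $\theta$ into the convex hull of the $\phi(T)$. Hence $g$ is a convex combination of vectors $g(T)$, and the value is at most $\mathrm{OPT}$.

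For the second claim, note that the functions $g^i$ span a space of dimension at most $2^dF^\tau$ on each box. Choose a basis among them, indexed by $\mathcal J_0$. Constraint (2) for $\mathcal J_0\cup\{i\}$ imposes the linear equation that expresses $g^i$ in this basis. A convex combination that represents $g_{\mathcal J_0}$ therefore represents all of $g$. ∎

Part (b) is proved in Section EC.2. An entropy argument shows that a set containing too many trees uses many more than $F^\tau$ feature sequences on some path. Viewed as functions on such a set, the predictions at a constant fraction of the datapoints are then linearly independent of $\phi$ and of the predictions at any $k-1$ other datapoints. The relaxation can raise all the corresponding $g^i$ at once, which pushes its value above $\mathrm{OPT}$.

### 3.2. Optimality of the Flow-Based Formulation

**Corollary 1.** *On every dataset, variable branching on (1) proves the bound $\mathrm{OPT}$ with at most $2^{2^d}F^{2^{d-1}-1}$ leaves. Conversely, consider any formulation with $O(F)$ complicating variables that encode trees independently of the data, and with $k=O(F)$. On a random dataset with $F^6\le m\le F^{O(1)}$, with probability $1-o(1)$, every decomposable run that proves a bound below $\mathrm{OPT}+1$ has at least $F^{2^{d-1}-1-o(1)}$ leaves.*

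*Proof.* Branch until the leaf labels and the features on the first $d-1$ levels are fixed. Each datapoint then reaches a known node of level $d$, and its maximum flow is linear in the remaining variables $b$. The relaxation is therefore maximized at a vertex of a product of simplices, which is a tree. The converse follows from Proposition 1 and Theorem 1(b)(ii) with $\tau=1$. ∎

**Table 1.** Exponent of $F$ in the optimal number of leaves.

| Depth $d$ | Enumeration | $D\approx F$ (`FlowOCT`) | $D\approx F^2$ | $D\approx F^3$ |
|---|---|---|---|---|
| 4 | 15 | 7 | 3 | 1 |
| 5 | 31 | 15 | 7 | 3 |
| 6 | 63 | 31 | 15 | 7 |

## 4. Generalizations

### 4.1. Arbitrary Labels and Deep Trees

Theorem 1(b) assumes random labels, fixed depth, and a nearly closed gap. For $k=1$, all three assumptions can be dropped at the cost of a constant factor in the exponent.

**Theorem 2.** *Fix $\tau\ge0$ and $\varepsilon\in(0,1)$. Let $D=O(F^\tau)$, $\lceil\tau\rceil+1\le d\le F/2$, and $m\ge2^dF^{4\tau+2}$. Draw the feature vectors independently and uniformly. With probability $1-o(1)$ as $F\to\infty$, the following holds for all labelings and all $r\in[\varepsilon,1]$ simultaneously. Every $(D,1)$-certificate of the bound $(1-r)m$ has size at least*
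$$F^{(r-\varepsilon)2^{d-\tau}}.$$

The proof is in Section EC.3. Equivalently, a run with $L$ leaves can certify an error rate of at most
$$\varepsilon+2^{\tau-d}\log_FL.$$
The lower bound on the training error thus grows at most logarithmically with the effort spent.

**Example 2.** Let $d=\lfloor\log_2F\rfloor$ and $m=F^{11}$. Label random feature vectors by any fixed tree of depth $d$, and flip each label independently with probability $0.1$. By Hoeffding's inequality and a union bound over trees, the optimal error rate is $0.1\pm o(1)$ with high probability. Here (1) has $O(F^2)$ complicating variables. Every decomposable run with $D=O(F^2)$ and $k=1$ needs $F^{\Omega(F)}$ leaves merely to certify 1% error. Dynamic programming finds the optimum in time $F^{O(\log F)}$.

### 4.2. Small Datasets

Some assumption on $m$ is necessary when $\phi$ may depend on the data, since $\phi=g$ gives an exact relaxation with $D=m$. For `FlowOCT` itself, far fewer datapoints produce the same exponent.

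**Proposition 2.** *Fix $d\ge2$, and let the dataset be random with $m/\log F\to\infty$. Consider branch-and-bound on the LO relaxation of (1), with arbitrary linear disjunctions in $(b,w)$. With probability $1-o(1)$, every such run that proves a bound below $\mathrm{OPT}+1$ has at least $F^{2^{d-1}-1-o(1)}$ leaves.*

The proof is in Section EC.4.

### 4.3. Giving Up Decomposition

Add to (1) the integer variables
$$Z_n=\sum_{i\in\mathcal I}z^i_n\qquad\forall n\in\mathcal B\cup\mathcal L.\tag{3}$$
These equations do not strengthen the relaxation, but they couple all the datapoints.

**Proposition 3.** *For every dataset and depth, variable branching on (1) augmented with (3) can prove the bound $\mathrm{OPT}$ with at most $(2F)^d+1$ leaves.*

*Proof.* Suppose the features at all proper ancestors of $n$ are fixed. Let $\mathrm{OPT}_n$ be the largest number of datapoints routed to $n$ that a subtree at $n$ can classify correctly. We claim that the constraint $Z_n\ge\mathrm{OPT}_n+1$ can be refuted with at most $(2F)^h$ leaves, where $h$ is the height of $n$.

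If $h=0$, the relaxation implies $Z_n\le\sum_i w^n_{y^i}\le\mathrm{OPT}_n$, where the sum is over datapoints routed to $n$. If $h>0$, branch into the $F$ choices of feature at $n$. For each choice, branch on
$$Z_{2n}\ge\mathrm{OPT}_{2n}+1\qquad\text{or}\qquad Z_{2n}\le\mathrm{OPT}_{2n}.$$
In the second case, $Z_{2n+1}=Z_n-Z_{2n}\ge\mathrm{OPT}_{2n+1}+1$, because $\mathrm{OPT}_n\ge\mathrm{OPT}_{2n}+\mathrm{OPT}_{2n+1}$. Induction applies in both cases, which proves the claim.

Finally, branch at the root on $Z_1\le\mathrm{OPT}$ or $Z_1\ge\mathrm{OPT}+1$. ∎

This proof transcribes the usual dynamic program. It shows that a small branch-and-bound tree exists, not that a default branching rule will find it.

## 5. Conclusion

For formulations that decompose by datapoint, each factor of $F$ in the number of complicating variables removes one level from the enumeration. `FlowOCT` already attains this trade-off, and sparse cuts cannot improve its exponent. Matching dynamic programming on large random datasets requires a main problem whose size grows with the depth, or constraints or disjunctions that aggregate many datapoints.

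Our results are asymptotic, and we have not tested whether the variables (3) help in practice. We also leave open the exact exponent when the complicating variables depend on the data and both $D$ and $k$ grow polynomially.

---

# E-Companion

## EC.1. Standard Tools

Throughout, $F$ is sufficiently large and $\|\cdot\|$ is the Euclidean norm. Besides the inequalities of Chernoff and Hoeffding, we use three known facts. In the first two, $x$ is uniform on a discrete cube $\{\pm1\}^N$.

**(T1)** (O'Donnell 2014, Theorem 9.23.) If $h$ is a polynomial of degree at most $t$ with $\mathbb Eh(x)^2\le1$, and $\lambda\ge(2e)^{t/2}$, then
$$\Pr[|h(x)|>\lambda]\le\exp\big(-\tfrac t{2e}\lambda^{2/t}\big).$$

**(T2)** (Boucheron et al. 2013, Theorem 6.7.) Let $x^{(f)}$ be $x$ with coordinate $f$ flipped. If $\sum_f(h(x)-h(x^{(f)}))_+^2\le\nu$ for all $x$, then $\Pr[h>\mathbb Eh+u]\le\exp(-u^2/(2\nu))$ for all $u>0$.

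**(T3)** (Auerbach's lemma.) Every finite-dimensional normed space has a basis of unit vectors in which each coordinate of any vector is at most the norm of that vector in absolute value.

## EC.2. Proof of Theorem 1(b)

Constants $c,C>0$ depend only on $d$. Set
$$\delta=\min\Big\{\frac\varepsilon{2^d},\frac14,d-\tau\Big\},\quad \eta=\frac{\delta}{2(2^d+2^{2^d})},\quad\beta=\frac\eta{8d},\quad\lambda=F^{\eta/4},\quad\rho=\exp(-F^{2\beta}).$$

Choose disjoint sets $\mathcal F_n$, $n\in\mathcal B$, of $\lfloor F/2^d\rfloor$ features each. Let $\mathcal G$ be the set of trees with $f_n\in\mathcal F_n$ for all $n$, label $-1$ at every left leaf, and label $+1$ at every right leaf. Then $|\mathcal G|\ge cF^{2^d-1}$. A tree in $\mathcal G$ outputs the last feature it tests, so
$$T(x)=\sum_{\text{paths }(n_1,\dots,n_d)}x_{f_{n_d}(T)}\prod_{j<d}\frac{1\pm x_{f_{n_j}(T)}}2,\tag{4}$$
where the signs do not depend on $T$. For $Q\subseteq\mathcal B$, write $f_Q(T)=(f_n(T))_{n\in Q}$.

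### EC.2.1. Extracting a Regular Family

**Lemma 1.** *Let $\mathcal S\subseteq\mathcal G$ and $\sigma\in[0,d]$. If $f_\pi$ takes at most $F^\sigma$ values on $\mathcal S$ for every path $\pi$, then $|\mathcal S|\le F^{2^d-1-E_d(\sigma)}$.*

*Proof.* Let $T$ be uniform on $\mathcal S$. Let $h_n\in[0,1]$ be the entropy, in base $F$, of $f_n(T)$ given the features at the proper ancestors of $n$. Let $a_j$ be the average of $h_n$ over level $j$.

By the chain rule, $\sum_{n\in\pi}h_n\le\sigma$ for every path. Averaging over paths gives $\sum_ja_j\le\sigma$. Since conditioning reduces entropy,
$$\log_F|\mathcal S|\le\sum_nh_n=\sum_j2^{j-1}a_j.$$
The right side is largest when the budget $\sigma$ is spent on the deepest levels first. With $t=\lfloor\sigma\rfloor$, the maximum is $2^d-2^{d-t}+(\sigma-t)2^{d-t-1}=2^d-1-E_d(\sigma)$. ∎

For a family $\mathcal A\subseteq\mathcal G$, call a node $n$ *core* if $f_n$ is constant on $\mathcal A$. Call $Q\subseteq\mathcal B$ *separating* if $f_Q$ is injective on $\mathcal A$. A family of size $K$ is *regular* if:

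- **(R1)** At each non-core node, every feature is used by at most $KF^{-\eta}$ trees.
- **(R2)** If $Q$ is not separating, then $f_Q$ takes at most $KF^{-\eta}$ values.
- **(R3)** Some path is separating.
- **(R4)** $F^{\tau+\delta/2}\le K\le2F^{\tau+\delta}$.

The refinement in the next proof is an elementary version of the homogenization method of Füredi (1983).

**Lemma 2.** *In any cover of $\mathcal G$ by fewer than $F^{E_d(\tau)-\varepsilon}$ sets, some set contains a regular family.*

*Proof.* Some set contains at least $cF^{2^d-1-E_d(\tau)+\varepsilon}$ trees of $\mathcal G$. The function $E_d$ is $2^{d-1}$-Lipschitz, so $E_d(\tau+\delta)\ge E_d(\tau)-\varepsilon/2$. By Lemma 1, some $f_\pi$ takes more than $F^{\tau+\delta}$ values on these trees. Keep $\lceil F^{\tau+\delta}\rceil$ of them with distinct values.

Repeat the following steps, with $K$ denoting the current size. If (R1) fails at a node, keep only the trees that use its most frequent feature, so that the node becomes core. If (R2) fails for $Q$, keep one tree per value of $f_Q$, so that $Q$ becomes separating.

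Core nodes and separating sets remain so in subfamilies. There are therefore at most $2^d+2^{2^d}$ steps. Each retains more than an $F^{-\eta}$ fraction of the trees, so the final size is at least $F^{\tau+\delta/2}$. ∎

### EC.2.2. The Predictions of a Regular Family

Fix a regular family $\mathcal A$ and identify functions on $\mathcal A$ with vectors in $\mathbb R^K$. Let $p(x)=(T(x))_{T\in\mathcal A}$. The *core features* are those used at core nodes.

**Lemma 3.** *There are a subspace $W_0\subseteq\mathbb R^K$ of dimension at most $CKF^{-\eta}$, containing the constant vectors, and a map $v$ such that*
$$p(x)-v(x)\in W_0\quad\text{and}\quad\|v(x)\|^2\le4^dK\qquad\text{for all }x.$$
*At least a $2^{1-d}$ fraction of the assignments to the core features can be designated* active *so that $v$ vanishes under all other assignments, and the following hold for uniform $x$ conditioned on any active assignment:*

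*(i) $\Pr[|\langle v(x),a\rangle|>\lambda\|a\|]\le\rho$ for every $a\in\mathbb R^K$.*

*(ii) $\Pr[\operatorname{dist}(v(x),W)^2<4^{-d}K]\le\rho$ for every subspace $W$ of dimension at most $4^{-d-2}K$.*

*Proof.* Substitute an assignment $\zeta$ to the core features into (4). This gives
$$T(x)=\sum_Qc_{\zeta,Q}\prod_{n\in Q}x_{f_n(T)},$$
where $Q$ ranges over sets of at most $d$ non-core nodes. The coefficients do not depend on $T$ and are integer multiples of $2^{1-d}$. They satisfy $\sum_Q|c_{\zeta,Q}|\le2^{d-1}$ and, by Parseval's identity, $\sum_Qc_{\zeta,Q}^2=1$.

Let $v_T(x)$ be the part of this sum over separating $Q$, so that $|v_T(x)|\le2^{d-1}$. Let $W_0$ be spanned by all functions of $f_Q$, as $Q$ ranges over the non-separating sets. These include $Q=\emptyset$. Then $p(x)-v(x)\in W_0$, and (R2) bounds the dimension.

The sets $\mathcal F_n$ are disjoint, so distinct pairs $(T,Q)$ with $Q$ separating give distinct monomials. Therefore
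$$\mathbb E[vv^\top\mid\zeta]=\sigma_\zeta^2I,\qquad\text{where }\sigma_\zeta^2=\sum_{Q\text{ separating}}c_{\zeta,Q}^2\le1.$$
Call $\zeta$ active if $\sigma_\zeta>0$. In that case $\sigma_\zeta^2\ge4^{1-d}$.

Let $\pi$ be a separating path and $Q$ its set of non-core nodes, which is also separating. By (4), the coefficient of $\prod_{n\in\pi}x_{f_n(T)}$ in $T$ is $\pm2^{1-d}$. This coefficient is an average over $\zeta$ of the numbers $\pm c_{\zeta,Q}\in[-1,1]$. Hence at least a $2^{1-d}$ fraction of the assignments are active.

Statement (i) follows from (T1), since $\lambda^{2/d}=F^{4\beta}$.

For (ii), let $\mathcal A_f$ be the set of trees that use the non-core feature $f$. By (R1), $|\mathcal A_f|\le KF^{-\eta}$, and each tree belongs to fewer than $2^d$ of these sets. Flipping $x_f$ changes only the coordinates of $v$ in $\mathcal A_f$, each by at most $2^d$. Thus (T2) applies to $-\|v\|^2$ with $\nu=CK^2F^{-\eta}$. It gives $\|v\|^2\ge2\cdot4^{-d}K$, except with probability $\exp(-cF^\eta)$.

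Next let $h(x)$ be the norm of the projection of $v(x)$ onto $W$. Then $\mathbb Eh\le\sqrt{\dim W}\le2^{-d-2}\sqrt K$. For each $x$, choose $a\in W$ with $\|a\|\le1$ and $h(x)=\langle a,v(x)\rangle$. By Cauchy–Schwarz,
$$\sum_f\big(h(x)-h(x^{(f)})\big)_+^2\le\sum_f\langle a,v(x)-v(x^{(f)})\rangle^2\le\sum_f4^d|\mathcal A_f|\sum_{T\in\mathcal A_f}a_T^2\le8^dKF^{-\eta}.$$
By (T2), $h\le2^{-d-1}\sqrt K$ except with probability $\exp(-cF^\eta)$. Since $\operatorname{dist}(v,W)^2=\|v\|^2-h^2$, statement (ii) follows. ∎

### EC.2.3. Independence of Small Sets of Datapoints

Call a datapoint *active* for $\mathcal A$ if its core features form an active assignment, and put $s=\lfloor KF^{-\eta}\rfloor$. Before drawing the data, fix for every regular family a subspace $W_{\mathcal A}\supseteq W_0$ of dimension $O(KF^{-\eta})$. For $\mathcal Z\subseteq\mathcal I$, let
$$W(\mathcal Z)=W_{\mathcal A}+\operatorname{span}\{v(x^i):i\in\mathcal Z\}.$$

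**Lemma 4.** *With probability $1-o(1)$, every regular family has a set $\mathcal Z$ of at most $K$ active datapoints such that*
$$\operatorname{dist}\Big(\sum_ia_iv(x^i),\,W(\mathcal Z)\Big)\ge2^{-d-1}\sqrt K\,\|a\|$$
*whenever $a$ is supported on at most $s$ active datapoints outside $\mathcal Z$.*

This is a restricted isometry estimate. Steps 2 and 3 below adapt the decoupling arguments of Bourgain (1999) and Adamczak et al. (2011), and the reduction to flat vectors of Bourgain et al. (2011). Step 1 is needed because a certificate chooses its sets after seeing the data.

*Proof.* Fix $\mathcal A$ and condition on the core features of all datapoints. We consider only active datapoints. Given $\mathcal Z$, let $u_i$ be the component of $v(x^i)$ orthogonal to $W(\mathcal Z)$. A *signed sum on $\mathcal J$* is a vector $\sum_{j\in\mathcal J}\pm u_j$.

*Step 1: Removing defects.* A *defect* is either of the following configurations outside $\mathcal Z$:

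- a datapoint $i$ with $\|u_i\|^2<4^{-d}K$;
- disjoint sets $\mathcal J,\mathcal J'$ with $1\le|\mathcal J|\le s$ and $|\mathcal J'|=\lceil|\mathcal J|/2\rceil$, together with a signed sum $u$ on $\mathcal J$ such that $|\langle u_i,u\rangle|>\lambda\|u\|$ for all $i\in\mathcal J'$.

Start from $\mathcal Z=\emptyset$. While a defect exists and $|\mathcal Z|<KF^{-\beta}$, add the datapoints of a defect to $\mathcal Z$. Before each addition, $\dim W(\mathcal Z)\le4^{-d-2}K$.

Specify a history of this process by listing its datapoints in order. For each one, record its role (single, in $\mathcal J$ with either sign, or in $\mathcal J'$) and whether it starts a new defect. There are at most $(8m)^q$ histories with $q$ datapoints.

Fix a history and reveal its datapoints defect by defect. By Lemma 3(ii), a defect of the first kind has conditional probability at most $\rho$. For the second kind, reveal $\mathcal J$ first, which determines $u$. Since $\langle u_i,u\rangle=\langle v(x^i),u\rangle$, Lemma 3(i) bounds the conditional probability by $\rho^{|\mathcal J'|}$. As $|\mathcal J|\le2|\mathcal J'|$, the whole history has probability at most $\rho^{q/3}$.

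Since $m\le F^{O(1)}$, the process reaches $|\mathcal Z|\ge KF^{-\beta}$ with probability at most
$$\sum_{q\ge KF^{-\beta}}(8m\rho^{1/3})^q\le2\exp(-KF^\beta/4).$$
There are at most $F^{2^dK}$ families of size $K$. By a union bound over $K$ and $\mathcal A$, with probability $1-o(1)$ the process ends without defects for every regular family. Fix its final set $\mathcal Z$.

*Step 2: Signed sums.* Let $\Gamma$ be the maximum of $|\langle u,u'\rangle|/\sqrt{|\mathcal J||\mathcal J'|}$ over signed sums $u,u'$ on disjoint nonempty sets $\mathcal J,\mathcal J'$ outside $\mathcal Z$, each of size at most $s$. If the support of $a$ is split uniformly at random into two parts $\mathcal J_1,\mathcal J_2$, then
$$\sum_{i\ne j}a_ia_j\langle u_i,u_j\rangle=4\,\mathbb E\Big\langle\sum_{i\in\mathcal J_1}a_iu_i,\sum_{j\in\mathcal J_2}a_ju_j\Big\rangle.\tag{5}$$
Hence a signed sum $u$ on $\mathcal J$ satisfies $\|u\|^2\le(4^dK+2\Gamma)|\mathcal J|$.

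Take a pair attaining $\Gamma$, with $|\mathcal J|\le|\mathcal J'|$. Since there are no defects, at most $|\mathcal J'|/2$ indices $i\in\mathcal J'$ have $|\langle u_i,u\rangle|>\lambda\|u\|$. By the definition of $\Gamma$, these indices contribute at most $\Gamma\sqrt{|\mathcal J||\mathcal J'|/2}$ to $|\langle u,u'\rangle|$. The others contribute at most $|\mathcal J'|\lambda\|u\|$. Thus
$$\Gamma\le\Gamma/\sqrt2+\lambda\sqrt{s(4^dK+2\Gamma)}.$$
Because $\lambda^2s\le KF^{-\eta/2}$, this implies $\Gamma\le CKF^{-\eta/4}$.

*Step 3: General coefficients.* Order the at most $s$ nonzero entries of $a$ so that $|a_1|\ge|a_2|\ge\cdots$. Then $\sum_ia_iu_i$ is a combination of signed sums on the first $j$ indices, with weights $|a_j|-|a_{j+1}|\ge0$. These weights satisfy
$$\sum_j(|a_j|-|a_{j+1}|)\sqrt j\le\sum_j\frac{|a_j|}{\sqrt j}\le\sqrt{1+\ln s}\,\|a\|.$$
Apply this to both sums on the right of (5). We obtain
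$$\Big\|\sum_ia_iu_i\Big\|^2\ge\big(4^{-d}K-2\Gamma(1+\ln s)\big)\|a\|^2\ge4^{-d-1}K\|a\|^2.\qquad∎$$

### EC.2.4. A Fractional Point Above the Optimum

In case (i) of the theorem, take $W_{\mathcal A}=W_0$ and $D'=D$. In case (ii), let $W_{\mathcal A}$ be spanned by $W_0$ and the coordinates of the fixed map $\phi$, and take $D'=0$. By (R4), in both cases $\dim W_{\mathcal A}=O(KF^{-\eta})$ and $(D'+1)k\le s$.

With probability $1-o(1)$, Lemma 4 and the following two statements hold. Both follow from Hoeffding's inequality and a union bound.

- Every tree satisfies $|\sum_ig^i(T)-m/2|\le C\sqrt{m\log F}$.
- Every assignment to fewer than $2^d$ features is matched by at least $3/4$ of its expected number of datapoints.

In particular, every regular family has at least $\frac32 2^{-d}m$ active datapoints.

Suppose a certificate has size below $F^{E_d(\tau)-\varepsilon}$. By Lemma 2, it has a pair $(\mathcal S,\phi)$ such that $\mathcal S$ contains a regular family $\mathcal A$. Take $\mathcal Z$ from Lemma 4, and call the active datapoints outside $\mathcal Z$ *kept*.

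For every $i\in\mathcal I$, let $u_i$ be the component of $p(x^i)$ orthogonal to $W(\mathcal Z)$. It equals the corresponding component of $v(x^i)$, and it is zero unless $i$ is kept. Let $\Phi$ be the projection onto $W(\mathcal Z)^\perp$ of the span of the coordinates of $\phi$ on $\mathcal A$. Then $\dim\Phi\le D'$.

Call a kept datapoint $i$ *tied* if there is a set $\mathcal J_i$ of at most $k-1$ other kept datapoints with
$$\operatorname{dist}\big(u_i,\ \Phi+\operatorname{span}\{u_j:j\in\mathcal J_i\}\big)<1.$$
The other kept datapoints are *free*.

**Few datapoints are tied.** Suppose more than $(2k-1)D'$ are. Form a digraph on them with an arc from $i$ to each tied member of $\mathcal J_i$. Its outdegrees are at most $k-1$, so every subgraph has a vertex of degree at most $2k-2$, and the graph is $(2k-1)$-colorable. Hence there are $D'+1$ tied datapoints, none of which lies in the set $\mathcal J_i$ of another.

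For each of these, choose coefficients $a_{ij}$ such that $u_i-\sum_{j\in\mathcal J_i}a_{ij}u_j$ is within distance one of some $\psi_i\in\Phi$. Choose a unit vector $(\kappa_i)$ with $\sum_i\kappa_i\psi_i=0$. Then
$$\Big\|\sum_i\kappa_i\Big(u_i-\sum_{j\in\mathcal J_i}a_{ij}u_j\Big)\Big\|\le\sqrt{D'+1}\le\sqrt s.$$
This combination involves at most $(D'+1)k\le s$ kept datapoints, and each $\kappa_i$ occurs unchanged among its coefficients. By Lemma 4, its norm is at least $2^{-d-1}\sqrt K>\sqrt s$, a contradiction.

The number of free datapoints is therefore at least $\frac322^{-d}m-K-2s\ge2^{-d}m$.

**Construction of the point.** Let $\mu$ be the uniform distribution on $\mathcal A$, and set
$$\theta=\mathbb E_\mu\phi(T),\qquad \bar g^i=\mathbb E_\mu g^i(T)+\frac{\mathbb 1[i\text{ is free}]}{2kK}.$$
We verify (2) for a set $\mathcal J$ of at most $k$ datapoints. For each free $i\in\mathcal J$, the vector $p(x^i)$ has distance at least one from the span of $W(\mathcal Z)$, the coordinates of $\phi$, and the vectors $p(x^j)$ with $j\in\mathcal J\setminus\{i\}$. So there is a vector $\xi_i$ orthogonal to this span with $\|\xi_i\|\le1$ and $\langle\xi_i,p(x^i)\rangle=1$. Put
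$$\mu_{\mathcal J}=\mu+\frac1{kK}\sum_{i\in\mathcal J\text{ free}}y^i\xi_i.$$
No entry changes by more than $1/K$, and each $\xi_i$ is orthogonal to the constants. Thus $\mu_{\mathcal J}$ is a probability distribution on $\mathcal A\subseteq\mathcal S$. Under it, $\phi$ has mean $\theta$, and $g^j$ has mean $\bar g^j$ for every $j\in\mathcal J$. This proves (2).

Consequently,
$$\mathrm{val}_k(\mathcal S,\phi)\ge\mathrm{OPT}-2C\sqrt{m\log F}+\frac{2^{-d-1}m}{kK}.$$
Since $m\ge k^2F^{2\tau+1}$ and $K\le2F^{\tau+1/4}$, the last term is at least $c\sqrt m\,F^{1/4}$. The value therefore exceeds $\mathrm{OPT}+\sqrt m$, contradicting the certificate. ∎

## EC.3. Proof of Theorem 2

Set
$$\gamma=\varepsilon/10,\quad t=\lceil\tau\rceil+1,\quad M=2^{d-t},\quad K=\lceil F^{\tau+\gamma}\rceil,\quad\lambda=(\ln F)^t.$$
Implied constants in this section do not depend on $d$.

The values of the first $d-t$ features partition the datapoints into $M$ *cells*. Let $m_c$ be the size of cell $c$, and let $\operatorname{avg}_c$ denote the average over it. By Chernoff's bound, with probability $1-o(1)$ every cell satisfies
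$$F^{4\tau+2}\le m_c\le(1+\gamma)m/M.$$
Condition on such a partition.

Let $\mathcal P$ be the collection of $t$-subsets of the last $\lfloor F/2\rfloor$ features, and let $N=|\mathcal P|=\Theta(F^t)$. Write $\chi_P(x)=\prod_{f\in P}x_f$.

### EC.3.1. Correlations with Parities

The next lemma is a sample version of the level-$t$ inequality of Fourier analysis, see O'Donnell (2014).

**Lemma 5.** *With probability $1-o(1)$, for every cell $c$, every real function $h$ on that cell, and every $\mathcal K\subseteq\mathcal P$ of size $K$,*
$$\Big(\sum_{P\in\mathcal K}(\operatorname{avg}_c h\chi_P)^2\Big)^{1/2}\le\lambda\operatorname{avg}_c|h|+\frac{\max|h|}K.\tag{6}$$

*Proof.* For a unit vector $a\in\mathbb R^{\mathcal K}$, put $q_a=\sum_Pa_P\chi_P$, so that $|q_a|\le\sqrt K$. By (T1),
$$\mathbb E(|q_a|-\lambda)_+\le\sqrt K\exp(-\Omega(\ln^2F))\le\frac1{3K}.$$
By Hoeffding's inequality, $\operatorname{avg}_c(|q_a|-\lambda)_+$ exceeds $2/(3K)$ with probability at most $\exp(-2m_c/(9K^3))$.

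This average is $\sqrt K$-Lipschitz in $a$. For each $\mathcal K$, take a net of the unit sphere of radius $1/(3K^{3/2})$. Over all cells and all $\mathcal K$, there are $\exp(O(F+K\log F))$ net points. Since $m_c/K^3=\Omega(F^{\tau+2-3\gamma})$, a union bound shows that with probability $1-o(1)$,
$$\operatorname{avg}_c(|q_a|-\lambda)_+\le1/K\qquad\text{for all }c,\ \mathcal K,\ a.$$
Then $\operatorname{avg}_c hq_a$ is at most the right side of (6). Maximizing over $a$ proves the lemma. ∎

This event does not involve the labels. Assume it holds, and fix any labeling.

Let $\mathcal P_c$ consist of the $P\in\mathcal P$ with $|\operatorname{avg}_c y\chi_P|\le\gamma$. Since $\gamma\sqrt K>\lambda+1$, inequality (6) with $h=y$ shows that fewer than $K$ sets are excluded. Thus $|\mathcal P_c|\ge N/2$.

For each choice of one $P_c\in\mathcal P_c$ per cell, form the tree that tests the first $d-t$ features and then computes $\chi_{P_c}$ in cell $c$. Let $\mathcal H$ be this family of depth-$d$ trees. Every $T\in\mathcal H$ satisfies
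$$\operatorname{avg}_c g^i(T)\ge(1-\gamma)/2\qquad\text{for all }c.\tag{7}$$

### EC.3.2. One Relaxation Bounds Few Parities per Cell

Consider a pair $(\mathcal S,\phi)$ with $\mathrm{val}_1(\mathcal S,\phi)\le(1-r)m$. This value is the maximum of $\sum_i\mathbb E_{\mu_i}g^i$ over probability distributions $\mu$ and $\mu_i$ on $\mathcal S$ with $\mathbb E_{\mu_i}\phi=\mathbb E_\mu\phi$ for all $i$. By LO duality there are functions $R^i(T)$, each affine in $\phi(T)$, such that
$$R^i(T)\ge g^i(T)\quad\text{and}\quad\sum_iR^i(T)\le(1-r)m\qquad\forall T\in\mathcal S.\tag{8}$$

Call $P$ *listed* in cell $c$ if some $T\in\mathcal S\cap\mathcal H$ has $P_c=P$ and $\operatorname{avg}_cR^i(T)\le1-4\gamma$. The next lemma is a one-sided lower bound on approximation in $L_1$ by a subspace. Related two-sided bounds appear in Malykhin (2024).

**Lemma 6.** *Fewer than $K$ sets are listed in each cell.*

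*Proof.* Suppose $\mathcal K$ is a collection of $K$ sets listed in cell $c$. As $T$ varies, the functions $i\mapsto R^i(T)$ on this cell lie in one space $V$ of dimension at most $D+1$.

Give $V$ the norm $\operatorname{avg}_c|\cdot|$, and take a basis $(h_j)$ as in (T3). Let $G$ be the set of datapoints in the cell with $\sum_j|h_j(i)|\le(D+1)/\gamma$. By Markov's inequality, $G$ omits at most a $\gamma$ fraction of the cell. Every $h\in V$ of norm at most one satisfies $|h|\le(D+1)/\gamma$ on $G$. Define a linear map
$$\Lambda:V\to\mathbb R^{\mathcal K},\qquad(\Lambda h)_P=\operatorname{avg}_c\big(h\,\mathbb 1_G\,y\chi_P\big).$$

Fix $P\in\mathcal K$ and a tree $T$ that lists it. Write $R$ and $g$ for $R^i(T)$ and $g^i(T)$ as functions of $i$. Since $R\ge0$ and $\operatorname{avg}_cR\le1$, inequality (6) gives
$$\|\Lambda R\|\le\lambda+\frac{D+1}{\gamma K}\le\lambda+1.$$
On this cell, $y\chi_P=2g-1$, and $Rg\ge g$ by (8). Using (7),
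$$(\Lambda R)_P\ge2\operatorname{avg}_c(g\mathbb 1_G)-\operatorname{avg}_cR\ge(1-3\gamma)-(1-4\gamma)=\gamma.$$

Hence the $P$th standard basis vector has a projection of length at least $\gamma/(\lambda+1)$ onto $\Lambda V$. The squared lengths of these $K$ projections sum to $\dim\Lambda V$. So
$$K\gamma^2/(\lambda+1)^2\le D+1,$$
which contradicts $D=O(F^\tau)$. ∎

### EC.3.3. Counting

Let $T\in\mathcal S\cap\mathcal H$, and let $q$ be the number of cells in which its set $P_c$ is listed. The quantity $1-\operatorname{avg}_cR^i(T)$ is at most $(1+\gamma)/2$ in every cell, by (7) and (8). It is below $4\gamma$ in the cells where $P_c$ is not listed. Thus (8) gives
$$rm\le4\gamma m+q\,\frac{(1+\gamma)^2m}{2M},\qquad\text{so}\qquad q\ge2(r-6\gamma)M.$$

For a uniformly random tree in $\mathcal H$, the sets $P_c$ are independent, and each is listed with probability at most $2K/N$. A union bound over subsets of cells yields
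$$\frac{|\mathcal S\cap\mathcal H|}{|\mathcal H|}\le2^M\Big(\frac{2K}N\Big)^{2(r-6\gamma)M}.$$

Put $a=t-\tau\in[1,2)$. For large $F$, we have $2K/N\le F^{-a(1-2\gamma)}$ and $2\le F^{2a\gamma}$. The ratio above is therefore at most $F^{-2aM(r-9\gamma)}$. Finally, $2aM=a\,2^{1-a}\,2^{d-\tau}\ge2^{d-\tau}$. Covering $\mathcal H$ thus takes at least $F^{(r-\varepsilon)2^{d-\tau}}$ sets. ∎

## EC.4. Proof of Proposition 2

Since $m/\log F\to\infty$, Hoeffding's inequality and a union bound give the following with probability $1-o(1)$. The empirical distribution of any $2^d$ features together with the label is within $o(1)$ of uniform. In particular, $\mathrm{OPT}=(1/2+o(1))m$.

Fix $\varepsilon>0$ and suppose a run has fewer than $F^{E_d(1)-\varepsilon}$ leaves. Lemma 2 is deterministic. With $\tau=1$, it gives a leaf whose trees include a regular family $\mathcal A$ of size $K>F$. The separating path of $\mathcal A$ must then contain at least two non-core nodes. Let $(b,w)$ be the average of the encodings of $\mathcal A$. By convexity, it satisfies the branching constraints of the leaf.

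At a non-core node $n$, the two outgoing capacities for datapoint $i$ are $(1\pm\sum_fb_{nf}x^i_f)/2$. By (R1),
$$\frac1m\sum_i\Big(\sum_fb_{nf}x^i_f\Big)^2\le F^{-\eta}+\max_{f\ne f'}\Big|\frac1m\sum_ix^i_fx^i_{f'}\Big|=o(1).$$
A maximum flow is 1-Lipschitz in each capacity, so replacing these capacities by $1/2$ changes the total flow by $o(m)$. After this replacement, the flow of a datapoint depends only on its core features and its label. Up to another $o(m)$, we may take these to be uniform.

Let $A_n\in[0,1]$ be the maximum flow that node $n$ can pass on. At a leaf of the classification tree, $A_n\in\{0,1\}$ has mean $1/2$. At a core node, $A_n$ equals the value at a child chosen by an independent fair bit. At a non-core node,
$$A_n=\min\{A_{2n},\tfrac12\}+\min\{A_{2n+1},\tfrac12\}\ge\tfrac12(A_{2n}+A_{2n+1}),\tag{9}$$
with strict inequality if a child has value $1/2$. In all cases, $\mathbb EA_n$ is at least the average of the means at the two children.

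Let $n'$ be a deepest non-core node that has a non-core proper descendant $n$. All branching nodes strictly between them, or strictly below $n$, are core. Hence $A_{2n},A_{2n+1}\in\{0,1\}$. These two values differ with positive probability, since they come from oppositely labeled leaves or from subtrees that output different features.

It follows that $A_n=1/2$ with positive probability, and the same holds at the child of $n'$ on the way to $n$. So (9) is strict at $n'$ with positive probability, and $\mathbb EA_1>1/2$. There are finitely many possible sets of core nodes, so $\mathbb EA_1\ge1/2+c$ for some $c>0$ that depends only on $d$.

The relaxation at this leaf therefore has value at least $(1/2+c-o(1))m>\mathrm{OPT}+1$, a contradiction. ∎
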